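# On the Communication Cost of Estimating Losses and Divergences with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risks, and most of the divergences used in machine learning, are sums $\sum_{j=1}^d \ell(x_j,y_j)$. When $x$ and $y$ are held by two parties, the number of bits needed to estimate such a sum within relative error $\varepsilon$ has been known only for particular families of $\ell$. We determine it for every nonnegative $\ell$ on finite alphabets, every $d$ and every $\varepsilon\le10^{-3}$, up to polylogarithmic factors. The answer is an explicit shortest-path quantity computed from the table of $\ell$. For all decomposable dissimilarities, this settles the communication version of Guha and Indyk's problem of characterizing the distances that can be estimated with few bits. The lower bound allows any number of rounds and loses only an absolute constant. As applications, we obtain nearly tight bounds for margin losses, quantile losses, power losses and $f$-divergences. For example, Pearson's $\chi^2$ between histograms with counts in $\{1,\dots,M\}$ costs $\tilde\Theta(\min\{d,M/\varepsilon^2\})$ bits.

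## 1 Introduction

We ask how many bits two parties must exchange to compare their data under a given loss. Let $\mathcal A,\mathcal B$ be finite sets, and let $\ell:\mathcal A\times\mathcal B\to[0,\infty)$ be a function that is not identically zero. Alice holds $x\in\mathcal A^d$, Bob holds $y\in\mathcal B^d$, and they want to estimate
$$D(x,y)=\sum_{j=1}^d \ell(x_j,y_j).$$
If $x$ lists predictions and $y$ lists labels, then $D$ is an empirical risk. If $x$ and $y$ are histograms, then $D$ can be an $f$-divergence or a separable Bregman divergence. We call $\ell$ a *divergence* when $\mathcal A$ and $\mathcal B$ are copies of one set and $\ell(a,a)=0$ for all $a$.

Let $\mathrm{CC}_\ell(d,\varepsilon)$ be the least worst-case length of a public-coin protocol that, on every input, produces $\hat D$ with $|\hat D-D|\le\varepsilon D$ with probability at least $2/3$. The number of rounds is unrestricted, and $\hat D$ is a function of the transcript and the coins.

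Guha and Indyk (2006) asked for a characterization of the distances that can be approximated from small summaries. Guha, Indyk and McGregor (2007) took up this question for the divergences of statistics and learning theory, and proved strong impossibility results for streams of increments. Andoni and Krauthgamer (2008) stated the version that we consider: which distances admit efficient communication protocols?

The known answers cover special classes. Andoni, Krauthgamer and Razenshteyn (2018) characterized the norms that have constant-size sketches with constant approximation. Braverman, Chestnut, Woodruff and Yang (2016) decided, for nearly all losses of the form $g(|a-b|)$, whether subpolynomial streaming space suffices. Abdullah et al. (2016) gave small sketches for the Jensen–Shannon divergence and some of its relatives. These results do not treat a general asymmetric loss, and they do not say how the cost of a general loss grows with the accuracy. The second question is delicate even for the $0$–$1$ loss, where it is the Gap-Hamming problem (Chakrabarti and Regev, 2012).

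### 1.1 Our Contributions

We give one formula for $\mathrm{CC}_\ell(d,\varepsilon)$. It assumes no symmetry, convexity, monotonicity or bound on the values of $\ell$.

For $B>0$, let $\rho_B$ be the shortest-path metric of the complete bipartite graph on $\mathcal A\sqcup\mathcal B$ in which the edge $e=(a,b)$ has length $\sqrt{\ell(e)/B+1/d}$. Define
$$\Psi_\ell(d,\varepsilon)=\max_{(a,b):\ \ell(a,b)>0}\ \frac{1}{\rho_{\ell(a,b)/\varepsilon^2}(a,b)^2}.$$
This is large when the two ends of an expensive pair are joined by a short path of cheap pairs.

One more parameter accounts for losses that are close to a function of $a$ plus a function of $b$. The *interaction* of a rectangle $Q=\{a_0,a_1\}\times\{b_0,b_1\}$ is
$$\gamma(Q)=|\ell(a_0,b_0)+\ell(a_1,b_1)-\ell(a_0,b_1)-\ell(a_1,b_0)|.$$
Let $\eta\in[0,2]$ be the largest ratio $\gamma(Q)/\max_Q\ell$ over rectangles on which $\ell$ is not identically zero. Every divergence has $\eta\ge1$. If $\eta=0$, we read $\Psi_\ell(d,\varepsilon/\eta)$ as $0$.

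Throughout, $L=\log(2d|\mathcal A||\mathcal B|/\varepsilon)$, and $\tilde\Theta$ hides powers of $L$.

**Lower Bounds.** Our main result is that no protocol does better than this quantity.

**Theorem 1.1 (Lower bound; see Section 4).** *There is an absolute constant $c>0$ such that, for every $\ell$, every $d\ge1$ and every $0<\varepsilon\le10^{-3}$,*
$$1+\mathrm{CC}_\ell(d,\varepsilon)\ \ge\ c\,\Psi_\ell(d,\varepsilon/\eta).$$

The standard argument hides one expensive coordinate among many cheap ones. For a divergence it gives only $\Psi_\ell(d,\sqrt\varepsilon)$. We hide about $1/\varepsilon^2$ expensive coordinates and bound the variance of $D$ that remains once the transcript is known. The difficulty is that a transcript can correlate the coordinates, so their variances need not add. We handle this by revealing Alice's input from left to right and Bob's from right to left.

**Upper Bounds.** A protocol based on importance sampling matches the lower bound.

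**Theorem 1.2 (Upper bound; see Section 3).** *For every $\ell$, every $d\ge1$ and every $0<\varepsilon\le1$,*
$$\mathrm{CC}_\ell(d,\varepsilon)=O\big((1+\Psi_\ell(d,\varepsilon/\eta))\,L^6\big).$$

The parties would like to sample coordinate $j$ with probability proportional to $\ell(x_j,y_j)$, but neither knows this number. They embed each coordinate into Euclidean space according to the metric $\rho$ at a random scale. Fourier features of the embedded vectors then locate the sampled coordinates.

Together with Fact 2.1, the two theorems give two laws that hold for all divergences. First, accuracy and dimension are linked by
$$\mathrm{CC}_\ell(kd,\varepsilon/\sqrt k)=\tilde\Theta\big(k\cdot \mathrm{CC}_\ell(d,\varepsilon)\big).$$
Second, divergences that agree up to a constant factor have the same cost up to polylogarithmic factors, however small $\varepsilon$ is.

**Bounds for Common Losses.** The formula is easy to evaluate.

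**Theorem 1.3 (see Section 5).** *For $\varepsilon\le10^{-3}$, the cost $\mathrm{CC}_\ell(d,\varepsilon)$ is $\tilde\Theta$ of the following quantities. Constants may depend on $p$ and $f$.*

| Loss | Cost |
|---|---|
| Margin loss $g(ab)$, with labels $b=\pm1$ and scores $\{-R,0,R\}\subseteq\mathcal A\subset[-R,R]$, where $g$ is nonincreasing and $g(-R)\ge2g(0)>0$ | $\min\{d,\ g(-R)/(g(0)\varepsilon^2)\}$ |
| Quantile loss at level $0<\tau\le1/2$, on a finite set of at least two reals | $\min\{d,\ 1/(\tau\varepsilon^2)\}$ |
| $\lvert a-b\rvert^p$ on $\{0,\dots,M\}$, for $p>2$ | $\min\{d,\ d^{1-2/p}\varepsilon^{-4/p},\ M^{p-2}\varepsilon^{-2}\}$ |
| $b\,f(a/b)$ on $\{1,\dots,M\}$, $M\ge2$, where $f\ge0$ is convex, $f(1)=0$ and $0<f''(1)<\infty$ | $\min\{d,\ \Gamma_f/\varepsilon^2\}$ |

*Here $\Gamma_f=1+\max\{f(M)/M,\ f(1/M)\}$.*

The ratio $g(-R)/g(0)$ is $\Theta(R)$ for the hinge and logistic losses, and $e^R$ for the exponential loss. The factor $\Gamma_f$ is $\Theta(1)$ for squared Hellinger and Jensen–Shannon, $\Theta(\log M)$ for KL, and $\Theta(M)$ for Pearson's $\chi^2$.

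**Scope.** The theorems also cover the mixed guarantee $|\hat D-D|\le\varepsilon D+\varepsilon'd$, which is relative error for the loss $\ell+\varepsilon'/\varepsilon$. We leave a gap of $L^6$ between the two bounds. We do not treat distances that are not sums over coordinates. Our lower bound applies to one-message sketches, but we do not claim that it is tight for them.

### 1.2 Related Work

Bar-Yossef, Jayram, Kumar and Sivakumar (2004) proved lower bounds by conditioning on variables that make the two inputs independent, and then adding Hellinger distances along a chain of inputs. Andoni, Jayram and Pătraşcu (2010) extended this method to product metrics. The $\Omega(d/q^2)$ bound of Braverman et al. (2016) for detecting a short linear combination is a precursor of our path quantity. The opposite orders of conditioning come from Barak, Braverman, Chen and Rao (2010). Hadar, Liu, Polyanskiy and Shayevitz (2019) used such a decomposition of mutual information for correlation estimation and Gap-Hamming. Lemma 4.2 is a second-moment analogue of their argument, and we claim no priority for that inequality alone.

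Our protocol follows the scheme of sampling by heavy hitters (Indyk and Woodruff, 2005; Andoni, Krauthgamer and Onak, 2011), with hashing as in Charikar, Chen and Farach-Colton (2002). Cheng, Jiang, Wei and Wei (2023) obtained relative error for the Laplacian kernel by embedding each coordinate into squared Euclidean space and then applying the Gaussian features of Rahimi and Recht (2007). We use the same composition, with an embedding of the type of Bourgain (1985).

For streams, see also Braverman and Ostrovsky (2010) and Pettie and Wang (2025). Appendix G compares our results with the closest bounds that are sharp in $\varepsilon$.

## 2 Preliminaries

We drop the subscript $\ell$ when the loss is clear.

**Fact 2.1.** *For $\varepsilon>0$, $\lambda\ge1$ and integers $k\ge1$:*

1. $(\varepsilon^2+1/d)^{-1}\le\Psi(d,\varepsilon)\le d$.
2. $\Psi(d,\varepsilon)/\lambda^2\le\Psi(d,\lambda\varepsilon)\le\Psi(d,\varepsilon)$.
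3. $\Psi(kd,\varepsilon/\sqrt k)=k\,\Psi(d,\varepsilon)$.
4. *If $\ell\le\ell'\le\lambda\ell$, then $\Psi_\ell$ and $\Psi_{\ell'}$ are within a factor $\lambda$.*

The first item holds because the direct edge is a path and every edge has length at least $1/\sqrt d$. The others follow by comparing edge lengths.

**Fact 2.2.** *If $1\le n\le d$, then $\mathrm{CC}(n,2\varepsilon)\le \mathrm{CC}(d,\varepsilon)$.*

*Proof.* Repeat an input of length $n$ and value $D$ exactly $r=\lfloor d/n\rfloor$ times. Fill the remaining coordinates, of which there are fewer than $n$, with a pair minimizing $\ell$. They contribute a known amount $P\le D$. An estimate of $rD+P$ with relative error $\varepsilon$ gives $D$ within $2\varepsilon D$. ∎

**Information.** Entropies are in bits. We write $X_{<j}=(X_1,\dots,X_{j-1})$, define $X_{>j}$ similarly, and let $X_{-j}$ omit coordinate $j$. The Hellinger distance is the metric $h$ given by $h^2(P,P')=1-\sum_z\sqrt{P(z)P'(z)}$.

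**Fact 2.3 (see Bar-Yossef et al., 2004).** *If $U$ is a uniform bit and $Z$ has law $P_U$ given $U$, then $I(U;Z)\ge h^2(P_0,P_1)$.*

**Theorem 2.4 (Chakrabarti and Regev, 2012).** *Deciding with probability $2/3$ whether two $n$-bit strings are at Hamming distance at least $n/2+\sqrt n$ or at most $n/2-\sqrt n$ requires $\Omega(n)$ bits of communication.*

## 3 Upper Bounds

Section 3.1 gives the main protocol, which handles $\eta\ge1/3$. Section 3.2 handles the remaining losses.

### 3.1 Proof of Theorem 1.2: Sampling in Proportion to the Loss

We need an embedding that separates distant points, and a way to find the coordinates on which two embedded inputs are far apart.

**Lemma 3.1.** *Let $(V,\rho)$ be a finite metric space, let $r>0$, and put $\beta=\ln(2|V|)$. There is a map $\varphi:V\to\mathbb R^V$ such that, for all $u,v$,*
$$\|\varphi(u)-\varphi(v)\|^2\le\min\{2,\ \beta^2\rho(u,v)^2/r^2\},$$
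*and $\|\varphi(u)-\varphi(v)\|\ge1$ whenever $\rho(u,v)\ge r$.*

*Proof.* See Appendix A. ∎

**Lemma 3.2.** *Suppose Alice holds Euclidean vectors $p_1,\dots,p_d$ and Bob holds $q_1,\dots,q_d$. For every integer $m\ge1$, one message of $O(m\log 2d)$ bits lets Bob compute a set $J\subseteq[d]$ such that, with probability at least $0.99$, both of the following hold.*

1. *$J$ contains every $j$ with $\|p_j-q_j\|\ge1$.*
2. *If $\sum_j\|p_j-q_j\|^2\le m/10$, then $|J|\le m$.*

*Proof.* See Appendix B. ∎

Write $\ell_j=\ell(x_j,y_j)$. Given a guess $B$ for $D$ and an accuracy $\varepsilon'$, draw public independent $u_1,\dots,u_d$, uniform on $(0,1]$. Call $j$ *sampled* if $\ell_j\ge\varepsilon'^2Bu_j$, and let
$$Z=\sum_{j\text{ sampled}}\max\{\ell_j,\ \varepsilon'^2B\}.\tag{1}$$
The two lemmas let the parties compute $Z$.

**Lemma 3.3.** *For all $B,\varepsilon'>0$, there is a three-message protocol with $O((1+\Psi(d,\varepsilon'))L^4)$ bits that either aborts or outputs a number, and has the following properties.*

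1. *With probability at most $1/8$, it outputs a number at distance more than $4\varepsilon'\sqrt{BD}$ from $D$.*
2. *If $D\le B$, it aborts with probability at most $1/8$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.2 for $\eta\ge1/3$.* Take $\varepsilon'=\varepsilon/6$. Fact 2.1 gives $\Psi(d,\varepsilon')\le18^2\,\Psi(d,\varepsilon/\eta)$. The set of guesses is
$$\mathcal G=\{2^i\ell(a,b):\ \ell(a,b)>0,\ 0\le i\le\lceil\log_2d\rceil\},$$
and $\log|\mathcal G|=O(L)$.

To *test* a guess, run Lemma 3.3 an odd number $\Theta(L)$ of times. Accept if at most a quarter of the runs abort. The value of the test is the median of the outputs, with aborted runs counted as $+\infty$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the following hold for all $B\in\mathcal G$: fewer than a quarter of the runs give an inaccurate output, and $B$ is accepted if $B\ge D$. On this event, more than half of the runs of any accepted guess are accurate. Its value is therefore within $4\varepsilon'\sqrt{BD}$ of $D$.

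The largest guess is at least $D$, so it is accepted. With $O(L)$ tests, binary search finds an accepted $B$ that is either the smallest guess or the successor of a rejected guess. Output its value.

If $D=0$, the output is exact. Otherwise $\max_j\ell_j\le D\le d\max_j\ell_j$, so some guess lies in $[D,2D)$. Rejected guesses are smaller than $D$, and hence $B<2D$. The error is at most $4\sqrt2\,\varepsilon'D\le\varepsilon D$. We used $O(L^2)$ runs in total. ∎

**Remark 3.4 (Three messages suffice).** Let $\Delta$ be the ratio of the largest value of $\ell$ to its smallest positive value $\ell_+$. We can test the guesses $2^i\ell_+$, $0\le i\le\lceil\log_2(d\Delta)\rceil$, in parallel and use the smallest accepted one. This takes three messages, and replaces $L^6$ by a polynomial in $L$ and $\log\Delta$. The protocol of the next subsection also takes three messages.

### 3.2 Nearly Additive Losses

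*Proof of Theorem 1.2 for $\eta<1/3$.* Let $(a_0,b_0)$ minimize $\ell$. Define the nonnegative functions
$$\alpha(a)=\ell(a,b_0)-\ell(a_0,b_0),\qquad \alpha'(b)=\ell(a_0,b),\qquad w(a,b)=\alpha(a)+\alpha'(b).$$
The rectangle $\{a_0,a\}\times\{b_0,b\}$ has interaction $\gamma=|\ell(a,b)-w(a,b)|$, and each of its corners has loss at most $w(a,b)+\gamma$. Hence $\gamma\le\eta(w(a,b)+\gamma)$, which gives
$$|\ell-w|\le\tfrac32\eta\,w\le w/2.$$

Let $T=\sum_j\alpha(x_j)$ and $T'=\sum_j\alpha'(y_j)$. Let $\mu$ be the mean of $\ell_j/w(x_j,y_j)$ when $j$ is drawn with probability $\alpha(x_j)/T$, and define $\mu'$ likewise from $\alpha'$. Then $D=T\mu+T'\mu'$, where a term is omitted if its total is zero.

Alice can sample from the first distribution and Bob from the second. Evaluating a sample costs $O(L)$ bits. Every sample lies within $3\eta/2\le1/2$ of $1$. By Chebyshev's inequality, $O(1+\eta^2/\varepsilon^2)$ samples estimate both means within relative error $\varepsilon/4$, with probability at least $2/3$.

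Alice conveys $T$ within relative error $\varepsilon/4$ by sending a letter $x_j$ that maximizes $\alpha(x_j)$, together with a rounding of $T/\alpha(x_j)\in[1,d]$. Bob does the same. This gives $D$ within relative error $\varepsilon$.

Alternatively, the parties can exchange their inputs. The cost is thus $O((1+\min\{d,\eta^2/\varepsilon^2\})L)$, and Fact 2.1(1) completes the proof. ∎

## 4 Lower Bounds

A *chain* is a sequence $e_1,\dots,e_k\in\mathcal A\times\mathcal B$ in which consecutive pairs differ in exactly one entry. If $e_1=(a_0,b_0)$ and $e_k=(a_1,b_1)$, its *rectangle* is $Q=\{a_0,a_1\}\times\{b_0,b_1\}$.

**Theorem 4.1.** *Let $d\ge2$, $0<\varepsilon\le10^{-3}$ and $t>0$. Suppose that $\ell\le t$ on a chain $e_1,\dots,e_k$ and on its rectangle $Q$, and that $\gamma(Q)\ge t/2$. Then, for an absolute constant $c'>0$,*
$$\mathrm{CC}(d,\varepsilon)\ge c'\Big(\sum_{i=1}^k\sqrt{\varepsilon^2\ell(e_i)/t+1/d}\Big)^{-2}.$$

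**The hard distribution.** Let $e_*$ be a pair of least loss on the chain. Set
$$s=\min\{\lfloor10^{-5}/\varepsilon^2\rfloor,\ \lfloor d/2\rfloor\},\qquad n=\min\{d,\ \lfloor2st/\ell(e_*)\rfloor\},$$
with $n=d$ if $\ell(e_*)=0$. Then $s\ge1$, $n\ge2s$ and $n\,\ell(e_*)\le2st$. Define
$$\lambda_i=\sqrt{\frac{\ell(e_i)}{st}+\frac1n}\quad(i\le k),\qquad w_i=\lambda_i+\lambda_{i+1}\quad(i<k),\qquad \Lambda=\sum_{i<k}w_i,\qquad \pi_i=\frac1{2n\Lambda w_i}.$$
We have $\sum_i\pi_i\,nw_i^2=1/2$. Since $w_i\ge\max\{\lambda_i,\lambda_{i+1}\}$, it follows that
$$\sum_i\pi_i\le\frac12,\qquad n\sum_i\pi_i\max\{\ell(e_i),\ell(e_{i+1})\}\le\frac{st}2.\tag{2}$$

Independently for each $j\in[n]$, draw a type $W_j$ and a pair $(X_j,Y_j)$ as follows.

- With probability $\pi_i$, the type is $i$, and the pair is uniform on $\{e_i,e_{i+1}\}$.
- With probability $s/n$, the type is $\square$, and the pair is uniform on $Q$.
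- Otherwise the type is $0$, and the pair is $e_*$.

The parties receive $X$ and $Y$. They do not see the types.

**Intuition.** The inputs are independent given the types. The coordinates of types $1,\dots,k-1$ are numerous, so a short transcript barely distinguishes consecutive pairs of the chain. It therefore barely distinguishes $e_1$ from $e_k$, and the coordinates of type $\square$ stay uncertain. The next lemma shows that their uncertainties cannot cancel in the sum.

When $(X_j,Y_j)\in Q$, let $\xi_j=1$ if $X_j=a_0$ and $\xi_j=-1$ otherwise. Define $\zeta_j$ from $Y_j$ and $b_0$ in the same way.

**Lemma 4.2.** *Let $X\in\mathcal A^n$ and $Y\in\mathcal B^n$ be any two independent random vectors, each of which may have dependent coordinates. Let $T$ be a set of indices $j$ for which $(X_j,Y_j)\in Q$ almost surely. Then*
$$\operatorname{Var}D(X,Y)\ \ge\ \frac{\gamma(Q)^2}{16}\sum_{j\in T}\mathbb E\big[\operatorname{Var}(\xi_j\mid X_{<j})\operatorname{Var}(\zeta_j\mid Y_{>j})\big].$$

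*Proof.* See Appendix D. ∎

**Lemma 4.3.** *Let $\Pi$ be the transcript of a deterministic protocol with at most $S$ bits, run on the hard distribution. Then*
$$\mathbb E\operatorname{Var}(D\mid W,\Pi)\ \ge\ \frac{\gamma(Q)^2s}{16}\,(1-4\Lambda^2S).$$

*Proof.* See Appendix E. ∎

An accurate protocol leaves a conditional variance of at most a small multiple of $st^2$, so it must have $S=\Omega(\Lambda^{-2})$. Appendix F carries out this step and proves Theorem 4.1.

*Proof of Theorem 1.1.* Since $\Psi\le d$, we may assume that $d\ge2$. We may also assume that $\eta>0$. Put $\tilde\varepsilon=\varepsilon/\eta$ and $\Psi=\Psi(d,\tilde\varepsilon)$.

*Case 1: $\Psi>4/\tilde\varepsilon^2$.* Let $(a,b)$ attain the maximum defining $\Psi$, and put $t_0=\ell(a,b)$. The edges $e_1,\dots,e_k$ of a shortest path from $a$ to $b$ form a chain, and
$$\sum_i\sqrt{\tilde\varepsilon^2\ell(e_i)/t_0+1/d}=\Psi^{-1/2}<\tilde\varepsilon/2.$$
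Thus every $e_i$ has loss less than $t_0/4$. Write $e_1=(a,b')$ and $e_k=(a',b)$, and let $t=\max\{t_0,\ell(a',b')\}$. Then $\ell\le t$ on the chain and on its rectangle, and
$$\gamma(Q)\ge t_0+\ell(a',b')-t_0/2\ge t/2.$$
Since $\varepsilon\le2\tilde\varepsilon$ and $t\ge t_0$, Theorem 4.1 gives $\mathrm{CC}(d,\varepsilon)\ge c'\Psi/4$.

*Case 2: $\Psi\le4/\tilde\varepsilon^2$.* Let $N=\min\{\lfloor d/2\rfloor,\lfloor1/(25\tilde\varepsilon^2)\rfloor\}$, so that $\Psi=O(N+1)$. There is nothing to prove if $N$ is below an absolute constant.

Otherwise take a rectangle $\{a_0,a_1\}\times\{b_0,b_1\}$ with largest loss $t>0$ and interaction $\eta t$. Given $u,v\in\{0,1\}^N$, replace position $j$ by the two coordinates $(a_{u_j},b_{v_j})$ and $(a_{1-u_j},b_{1-v_j})$. The resulting sum is at most $2Nt$. It equals a known constant plus or minus $\eta t$ times the Hamming distance of $u$ and $v$, with a known sign.

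By Fact 2.2, $\mathrm{CC}(d,\varepsilon)$ bits suffice to estimate this distance within $4N\tilde\varepsilon<\sqrt N$. Theorem 2.4 gives $\mathrm{CC}(d,\varepsilon)=\Omega(N)$. ∎

## 5 Evaluating the Formula: Proof of Theorem 1.3

Each loss in the table has $\eta\ge1$. The last three are divergences. For a margin loss, the rectangle $\{\pm R\}\times\{\pm1\}$ has interaction $2(g(-R)-g(R))\ge g(-R)$. It therefore suffices to estimate $\Psi=\Psi(d,\varepsilon)$.

We use one observation twice. Suppose that a pseudometric $\sigma$ on $\mathcal A\sqcup\mathcal B$ satisfies $\sigma^2\le\ell\le\Gamma\sigma^2$ on $\mathcal A\times\mathcal B$. By the triangle inequality, every path in the definition of $\Psi$ has length at least $\varepsilon/\sqrt\Gamma$. Hence
$$\Psi\le\min\{d,\ \Gamma/\varepsilon^2\}.\tag{3}$$

**Margin losses.** Put $\Gamma=g(-R)/g(0)$. The path from score $R$ through label $+1$ and score $0$ to label $-1$ has three edges of loss at most $g(0)$. So $\Psi\ge1/(9(\varepsilon^2/\Gamma+1/d))$.

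Conversely, a direct edge has length at least $\varepsilon$. Any other simple path uses both edges at some score, and one of these has loss at least $g(0)$. All losses are at most $g(-R)$, so $\Psi\le\min\{d,\Gamma/\varepsilon^2\}$.

**Quantile loss.** Here $\ell(a,b)=(1-\tau)(a-b)_++\tau(b-a)_+$. Inequality (3) applies with $\sigma(a,b)=\sqrt{\tau|a-b|}$ and $\Gamma=(1-\tau)/\tau$. For $a>b$, the path with edges $(a,a),(b,a),(b,b)$ gives $\Psi\ge1/(9(\varepsilon^2/\Gamma+1/d))$.

**Power losses.** Consider a path from $a$ to $b\ne a$ with $k$ edges of nonzero loss. Its length is at least $k/\sqrt d$. By convexity of $z\mapsto z^{p/2}$, it is also at least $\varepsilon k^{1-p/2}$. The larger of these two numbers is at least $(\varepsilon^2d)^{1/p}/\sqrt d$. Since the steps are integers, the length is also at least $\varepsilon|a-b|^{1-p/2}\ge\varepsilon M^{1-p/2}$. This proves the upper bound on $\Psi$.

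If $\varepsilon^2d<1$, Fact 2.1 gives $\Psi\ge d/2$. Otherwise let $r=\min\{M,\lfloor(\varepsilon^2d)^{1/p}\rfloor\}$, so that $1/d\le\varepsilon^2/r^p$. The path with edges $(0,1),(1,1),(1,2),\dots,(r-1,r)$ has length at most $2r\sqrt{2\varepsilon^2/r^p}$. Hence $\Psi\ge r^{p-2}/(8\varepsilon^2)$, which matches.

**$f$-divergences.** On $[1/2,2]$, the assumptions make $f(u)$ comparable to $(\sqrt u-1)^2$. By convexity, $f(u)/(u-1)$ is nondecreasing for $u>1$, and $f$ is nonincreasing for $u<1$. So there are constants $c_f,C_f>0$ with
$$c_f(\sqrt u-1)^2\le f(u)\le C_f\Gamma_f(\sqrt u-1)^2\qquad(1/M\le u\le M).$$
Applying (3) with $\sigma(a,b)=\sqrt{c_f}\,|\sqrt a-\sqrt b|$ gives the upper bound on $\Psi$.

One of the pairs $(M,1)$ and $(1,M)$ has loss $\Omega(\Gamma_fM)$. Join its ends through the values $1,2,4,\dots,M$, using a diagonal edge between consecutive steps. This path has $O(\log M)$ edges, and the square roots of their losses sum to $O(\sqrt M)$. Therefore $\Psi=\Omega(\min\{d/\log^2M,\ \Gamma_f/\varepsilon^2\})$. ∎

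**Remark 5.1 (Probability vectors).** The last lower bound also holds for normalized histograms. Replace each count $a$ by the two counts $a$ and $2M-a$, so that every histogram has total $2Md$. The induced loss is $\ell'(a,b)=\ell(a,b)+\ell(2M-a,2M-b)$. The ratio of the two new counts lies in $[1/2,2]$, and $|\sqrt{2M-a}-\sqrt{2M-b}|\le|\sqrt a-\sqrt b|$. Hence $\ell\le\ell'\le O(\ell)$, and Fact 2.1(4) applies.

## References

- A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, S. Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. AISTATS, 2016.
- A. Andoni, T. S. Jayram, M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. SODA, 2010.
- A. Andoni, R. Krauthgamer. Distance estimation protocols for general metrics. Manuscript, 2008.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
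- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. SIAM J. Comput., 2018.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.
- B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.
- J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J. Math., 1985.
- V. Braverman, S. Chestnut, D. Woodruff, L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS, 2016.
- V. Braverman, R. Ostrovsky. Zero-one frequency laws. STOC, 2010.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
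- K. Cheng, S. H.-C. Jiang, L. Wei, Z. Wei. On the relative error of random Fourier features for preserving kernel distance. ICLR, 2023.
- H. Esfandiari, P. Kacham, V. Mirrokni, D. Woodruff, P. Zhong. Optimal communication bounds for classic functions in the coordinator model and beyond. STOC, 2024.
- S. Guha, P. Indyk. Question 5 in the open problems of the IITK Workshop on Algorithms for Data Streams (A. McGregor, ed.), 2006.
- S. Guha, P. Indyk, A. McGregor. Sketching information divergences. COLT, 2007.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.
- S. Pettie, D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. ITCS, 2025.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
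- D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC, 2012.
- D. Woodruff, S. Zhou. Separations for estimating large frequency moments on data streams. ICALP, 2021.

# Appendices

## A Proof of Lemma 3.1

Let $w_u(z)=\exp(-\beta\rho(u,z)/r)$ for $z\in V$, and set $\varphi(u)=w_u/\|w_u\|$. These are nonnegative unit vectors, so their squared distances are at most $2$.

Fix $u,v$ and put $q=\beta\rho(u,v)/r$. The ratio $w_u(z)/w_v(z)$ lies in $[e^{-q},e^q]$, so $w_u(z)^2+w_v(z)^2\le2\cosh(q)\,w_u(z)w_v(z)$. Summing over $z$ gives
$$2\|w_u\|\|w_v\|\le\|w_u\|^2+\|w_v\|^2\le2\cosh(q)\langle w_u,w_v\rangle.$$
Thus $\langle\varphi(u),\varphi(v)\rangle\ge1/\cosh q\ge1-q^2/2$, that is, $\|\varphi(u)-\varphi(v)\|^2\le q^2$.

The triangle inequality also gives $w_u(z)w_v(z)\le e^{-q}$ for every $z$. Both norms are at least $1$. If $\rho(u,v)\ge r$, then $\langle\varphi(u),\varphi(v)\rangle\le|V|e^{-\beta}=1/2$, and so $\|\varphi(u)-\varphi(v)\|\ge1$. ∎

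## B Proof of Lemma 3.2

Write $v_j=p_j-q_j$ and $E=\sum_j\|v_j\|^2$. With public coins, draw a uniform function $\kappa:[d]\to[m]$ and independent standard Gaussian vectors $\omega_1,\dots,\omega_d$. For each bucket $b\in[m]$, Alice sends
$$\sum_{i:\ \kappa(i)=b}\langle\omega_i,p_i\rangle \pmod{2\pi},$$
rounded to within $0.01$. This takes $O(m)$ bits. Bob subtracts his own sums. For each $j$ he obtains, within $0.01$, the number
$$C_j=\cos\Big(\sum_{i:\ \kappa(i)=\kappa(j)}\langle\omega_i,v_i\rangle\Big).$$
Given $\kappa$, its mean is $\exp(-\frac12\sum_{i:\kappa(i)=\kappa(j)}\|v_i\|^2)$. Consequently
$$1-\frac{\|v_j\|^2}2-\frac E{2m}\ \le\ \mathbb E\,C_j\ \le\ e^{-\|v_j\|^2/2}.$$

Repeat this $O(\log 2d)$ times independently. By Hoeffding's inequality, with probability $0.99$ each of Bob's $d$ averages is within $0.11$ of $\mathbb E\,C_j$, including the rounding. Let $J$ be the set of indices whose average is below $3/4$.

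If $\|v_j\|\ge1$, then $\mathbb E\,C_j<0.61$, so $j\in J$. If $E\le m/10$ and $\|v_j\|^2\le0.1$, then $\mathbb E\,C_j\ge0.9$, so $j\notin J$. Thus $E\le m/10$ implies $|J|\le10E\le m$. ∎

## C Proof of Lemma 3.3

Put $\Psi=\Psi(d,\varepsilon')$, $\beta=\ln(2|\mathcal A|+2|\mathcal B|)$ and
$$\mu=2+\beta^2\Psi(1+\ln d),\qquad m=\lceil100\mu\rceil.$$
Let $\varphi_j$ be the map of Lemma 3.1 for the metric $\rho_{Bu_j}$ and the radius $r=\Psi^{-1/2}$. Both parties know these maps.

The parties apply Lemma 3.2 to $p_j=\varphi_j(x_j)$ and $q_j=\varphi_j(y_j)$. Bob aborts if $|J|>m$. Otherwise he sends $J$ and his letters on $J$, and Alice replies with hers. The output is the sum (1) restricted to $J$. The cost is $O(mL)=O((1+\Psi)L^4)$.

*Accuracy.* If $j$ is sampled, then $\ell_j>0$ and $Bu_j\le\ell_j/\varepsilon'^2$. The metric $\rho_B$ is nonincreasing in $B$, so
$$\rho_{Bu_j}(x_j,y_j)\ge\rho_{\ell_j/\varepsilon'^2}(x_j,y_j)\ge\Psi^{-1/2}.$$
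Hence $\|p_j-q_j\|\ge1$. With probability at least $0.99$, the set $J$ contains all sampled indices, and then any output equals $Z$.

The contributions of the coordinates to $Z$ are independent. The $j$-th has mean $\ell_j$. It is constant if $\ell_j\ge\varepsilon'^2B$, and otherwise has second moment $\varepsilon'^2B\ell_j$. So $\mathbb EZ=D$ and $\operatorname{Var}Z\le\varepsilon'^2BD$. By Chebyshev's inequality, an inaccurate output has probability at most $1/16+0.01<1/8$.

*Aborting.* Assume $D\le B$. Bounding the distance by the direct edge gives
$$\|p_j-q_j\|^2\le\frac{\beta^2\Psi}d+\min\Big\{2,\ \frac{\beta^2\Psi\ell_j}{Bu_j}\Big\}.$$
For $z\ge0$, splitting the integral at $u_j=1/d$ shows that $\mathbb E\min\{2,z/u_j\}\le2/d+z\ln d$. Therefore $\mathbb E\sum_j\|p_j-q_j\|^2\le\mu$. By Markov's inequality, this sum exceeds $m/10$ with probability at most $0.1$. The protocol thus aborts with probability at most $0.11<1/8$. ∎

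## D Proof of Lemma 4.2

By independence, $L^2(X,Y)=L^2(X)\otimes L^2(Y)$. On the two factors, respectively, consider the orthogonal projections
$$\Delta_j=\mathbb E[\,\cdot\mid X_{\le j}]-\mathbb E[\,\cdot\mid X_{<j}],\qquad \Delta_j'=\mathbb E[\,\cdot\mid Y_{\ge j}]-\mathbb E[\,\cdot\mid Y_{>j}].$$
The operators $\Delta_j\otimes\Delta'_j$ are orthogonal projections. Their ranges are orthogonal to one another and to the constants. Bessel's inequality gives
$$\operatorname{Var}D\ge\sum_{j\in T}\|(\Delta_j\otimes\Delta_j')D\|^2.$$

For $i<j$, the operator $\Delta_j$ annihilates every function of $X_i$. For $i>j$, the operator $\Delta'_j$ annihilates every function of $Y_i$. The term $\ell(X_i,Y_i)$ is a sum of products of a function of $X_i$ and a function of $Y_i$. Hence only the term $i=j$ of $D$ survives under $\Delta_j\otimes\Delta'_j$.

For $j\in T$ we can write
$$\ell(X_j,Y_j)=c_0+c_1\xi_j+c_2\zeta_j\pm\frac{\gamma(Q)}4\,\xi_j\zeta_j.$$
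Each of the first three terms is constant in one factor, so it is annihilated too. Therefore
$$(\Delta_j\otimes\Delta'_j)D=\pm\frac{\gamma(Q)}4\big(\xi_j-\mathbb E[\xi_j\mid X_{<j}]\big)\big(\zeta_j-\mathbb E[\zeta_j\mid Y_{>j}]\big).$$
Take second moments and use the independence of $X$ and $Y$. ∎

## E Proof of Lemma 4.3

Under each type, the pair $(X_j,Y_j)$ has a product distribution. So $X$ and $Y$ are independent given $W$. The inputs that produce a given transcript form a product set, so $X$ and $Y$ are also independent given $(W,\Pi)$.

Let $Z_j=(W_{-j},X_{<j},Y_{>j},\Pi)$. For $e\in\mathcal A\times\mathcal B$, let $P_j^e$ be the law of $Z_j$ when coordinate $j$ is set to $e$ and the other coordinates follow the hard distribution. The triples $(W_i,X_i,Y_i)$ are independent. Hence $P_j^e$ is the conditional law of $Z_j$ given $(X_j,Y_j)=e$ and any compatible value of $W_j$.

**Step 1: the information adds up to at most $S$.** By conditional independence,
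$$I(X_j,Y_j;Z_j\mid W_j)=H(X_j,Y_j\mid W_j)-H(X_j\mid W,\Pi,X_{<j})-H(Y_j\mid W,\Pi,Y_{>j}).$$
Sum over $j$, and apply the chain rule forward to $X$ and backward to $Y$. The result is
$$H(X,Y\mid W)-H(X\mid W,\Pi)-H(Y\mid W,\Pi)=I(X,Y;\Pi\mid W)\le S.$$
Keeping only the types $1,\dots,k-1$ and applying Fact 2.3, we obtain
$$\sum_{j=1}^n\sum_{i<k}\pi_i\,h^2(P_j^{e_i},P_j^{e_{i+1}})\le S.$$

**Step 2: the ends of the chain are hard to distinguish.** Let $h_j=h(P_j^{e_1},P_j^{e_k})$. The triangle inequality and Cauchy–Schwarz give
$$h_j^2\le\Big(\sum_{i<k}\frac1{\pi_i}\Big)\sum_{i<k}\pi_i\,h^2(P_j^{e_i},P_j^{e_{i+1}}).$$
Since $\sum_i1/\pi_i=2n\Lambda^2$, Step 1 implies
$$\frac1n\sum_jh_j^2\le2\Lambda^2S.\tag{4}$$

**Step 3: coordinates of type $\square$ stay uncertain.** Fix $j$ and a value $z$ of $Z_j$. Given $W_{-j}$, the vectors $X_{-j}$ and $Y_{-j}$ are independent. The rest of the event $Z_j=z$ is the intersection of a condition on $X$ and a condition on $Y$. So there are nonnegative functions $F_0,F_1,G_0,G_1$ with
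$$P_j^{(a_u,b_v)}(z)=F_u(z)G_v(z),\qquad u,v\in\{0,1\}.$$

Given $W_j=\square$, the variable $Z_j$ has mass function $(F_0+F_1)(G_0+G_1)/4$. By Bayes' rule, the variances of $\xi_j$ and $\zeta_j$ given $W_j=\square$ and $Z_j$ are
$$V_j=\frac{4F_0F_1}{(F_0+F_1)^2},\qquad V'_j=\frac{4G_0G_1}{(G_0+G_1)^2}.$$
It follows that
$$\mathbb E\Big[\sqrt{V_jV'_j}\ \Big|\ W_j=\square\Big]=\sum_z\sqrt{F_0G_0F_1G_1}=\sum_z\sqrt{P_j^{e_1}(z)P_j^{e_k}(z)}=1-h_j^2.$$
By Jensen's inequality,
$$\mathbb E[V_jV'_j\mid W_j=\square]\ge1-2h_j^2.\tag{5}$$

**Step 4: the variances add.** Since $X$ and $Y$ are independent given $(W,\Pi)$, on the event $W_j=\square$ we have
$$V_j=\operatorname{Var}(\xi_j\mid W,\Pi,X_{<j}),\qquad V'_j=\operatorname{Var}(\zeta_j\mid W,\Pi,Y_{>j}).$$
Apply Lemma 4.2 conditionally on $(W,\Pi)$, with $T=\{j:W_j=\square\}$, and take expectations. By (5) and then (4),
$$\mathbb E\operatorname{Var}(D\mid W,\Pi)\ge\frac{\gamma(Q)^2}{16}\cdot\frac sn\sum_j(1-2h_j^2)\ge\frac{\gamma(Q)^2s}{16}(1-4\Lambda^2S).\qquad∎$$

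## F Proof of Theorem 4.1

By Fact 2.2, $\mathrm{CC}(d,\varepsilon)$ bits give relative error $2\varepsilon$ on $n$ coordinates. Take the median of a constant number of runs to reduce the failure probability to $10^{-9}$. Fix the coins so that this bound holds under the hard distribution. We obtain a deterministic protocol with $S=O(\mathrm{CC}(d,\varepsilon))$ bits and output $\hat D$.

Under the hard distribution, $D$ is a sum of independent variables in $[0,t]$. By (2) and the choice of $n$,
$$\mathbb ED\le st/2+st+2st\le4st.$$
Hence $\operatorname{Var}D\le t\,\mathbb ED\le4st^2$. Since $s\ge1$, we also have
$$\mathbb ED^2\le20s^2t^2,\qquad \mathbb E(D-\mathbb ED)^4\le t^2\operatorname{Var}D+3(\operatorname{Var}D)^2\le52s^2t^4.$$

Let $r=300t\sqrt s$, and let $\operatorname{clip}$ be the projection onto $[\mathbb ED-r,\mathbb ED+r]$. Separate the inputs on which the protocol succeeds from those on which it fails. Using $\varepsilon^2s\le10^{-5}$, we get
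$$\mathbb E(\operatorname{clip}\hat D-\operatorname{clip}D)^2\le4\varepsilon^2\,\mathbb ED^2+10^{-9}\cdot4r^2\le0.0012\,st^2.$$
The fourth moment bound gives
$$\mathbb E(\operatorname{clip}D-D)^2\le\mathbb E(D-\mathbb ED)^4/r^2\le0.0006\,st^2.$$
As $\operatorname{clip}\hat D$ is a function of $\Pi$,
$$\mathbb E\operatorname{Var}(D\mid W,\Pi)\le\mathbb E(\operatorname{clip}\hat D-D)^2\le0.0036\,st^2.$$

If $S\le1/(8\Lambda^2)$, then Lemma 4.3 and $\gamma(Q)\ge t/2$ make the left side at least $st^2/128$, a contradiction. Thus $S>1/(8\Lambda^2)$.

It remains to bound $\Lambda$. The definitions of $n$ and $s$ give
$$\frac1n\le\frac1d+\frac{\ell(e_*)}{st},\qquad \frac1s\le2\cdot10^5\varepsilon^2+\frac3d.$$
Since $\ell(e_*)\le\ell(e_i)\le t$,
$$\lambda_i^2\le\frac{2\ell(e_i)}{st}+\frac1d\le4\cdot10^5\,\frac{\varepsilon^2\ell(e_i)}t+\frac7d.$$
Therefore $\Lambda\le2\sum_i\lambda_i=O\big(\sum_i\sqrt{\varepsilon^2\ell(e_i)/t+1/d}\big)$, which proves the theorem. ∎

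## G Remarks and Comparisons to Earlier Bounds

For the $p$-th frequency moment with $p>2$, Woodruff and Zhang (2012) proved that constant-pass streaming algorithms need $d^{1-2/p}\varepsilon^{-4/p}$ bits, up to polylogarithmic factors. Woodruff and Zhou (2021) gave a matching multi-pass algorithm. The lower bound of Woodruff and Zhang gives the hidden instances to different players, which keeps the instances independent given the transcript. Two parties offer no such independence, and Lemma 4.2 takes its place. For $\varepsilon^2d\ge1$, Theorem 1.1 and Section 5 give $\Omega(d^{1-2/p}\varepsilon^{-4/p})$ with only two parties and no logarithmic loss.

Esfandiari, Kacham, Mirrokni, Woodruff and Zhong (2024) estimate $\sum_jf(z_j)$, where $z$ is a sum of nonnegative vectors held by many servers. For a class of functions $f$, their protocol has cost proportional to $\varepsilon^{-2}$ times a parameter that measures how far $\sqrt f$ is from being subadditive. The square roots in the definition of $\Psi$ play a similar role. Their results describe the dependence on the number of servers, which we do not address. Ours concern two parties and give matching bounds for every nonnegative function of the two letters.
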